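# Edgington's Method versus Fixed-Effect Meta-Analysis: Exact Conditions and Sharp Bounds for Confidence Interval Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Edgington's *p*-value combination method can give a narrower or a wider confidence interval than fixed-effect meta-analysis. The known conditions for either outcome are only sufficient, concern two studies, and restrict the weights and the confidence level. We solve the two-study problem without these restrictions. Edgington's interval widens strictly with Cochran's $Q$, and it is the narrower interval if and only if $Q$ lies below a threshold that we characterize. For the unweighted method, the threshold decreases strictly with the imbalance of the standard errors. This replaces the known bounds $0.78$ for $Q$ and $2.38$ for the standard error ratio by the optimal values $0.561$ and $1.92$ for 95% intervals. For arbitrary weights, standard errors and levels, $Q\ge 2\log 2$ implies a wider interval, and this constant is optimal. At confidence levels of 90% or more, $Q\ge1$ suffices. For more than two equally precise studies, we give a condition on $Q$ for a narrower interval that is optimal when the number of studies is even.

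## Highlights

**What is already known**

- Sufficient conditions exist for Edgington's two-study interval to be narrower or wider than the fixed-effect interval.
- They leave one third of 1226 real meta-analyses undecided and do not cover strongly unequal weights.

**What is new**

- We give a necessary and sufficient condition for all weights, standard errors and confidence levels.
- We determine the optimal constants for the unweighted method, and the optimal bound on $Q$ over all weights and levels.
- We extend the comparison to more than two studies.

**Potential impact**

- At the usual levels, a positive DerSimonian-Laird heterogeneity estimate from two studies guarantees that Edgington's interval is wider than the fixed-effect interval, whichever weights are used.

## 1 Introduction

The width of a fixed-effect (FE) confidence interval (CI) is determined by the standard errors of the studies, however much their estimates disagree. Random-effects methods respond to disagreement through an estimated heterogeneity variance, about which a few studies say little. Inverting Edgington's sum of *p*-values [1] offers another route. The resulting CI has exact coverage under homogeneity, and its width responds to the estimates.

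Held et al. [2] examined this method by simulation. Pawel, Roos and Held [3] derived its two-study point estimate and its behavior for small standard errors. A weighted version was developed for replication studies [4], and Kronthaler and Held [5] added an adjustment for uncertain heterogeneity.

The closest earlier work is that of Pawel et al. [6], who asked when the two-study CI is narrower than the FE CI. They bounded its width under the assumption $\alpha<w_1/(4w_2)$, where $w_1\le w_2$ are the weights and $1-\alpha$ is the confidence level. For unweighted 95% CIs with equal standard errors, their bounds give a narrower CI for $Q<0.06$ and a wider CI for $Q>0.78$. They also showed that the unweighted CI is always wider if $Q>0.78$ or if the standard errors differ by a factor above $2.38$. Their conditions decide 817 of 1226 meta-analyses from the German Institute for Quality and Efficiency in Health Care (IQWiG). We know of no sharper result.

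Our aim is to close this gap and to remove the restrictions on weights and level. Section 2 states the results, Section 3 evaluates them for 95% CIs, and Section 4 discusses what remains open. The appendices contain the proofs.

## 2 Methods

Consider $k\ge2$ studies with estimates $\hat\theta_i$ and standard errors $\sigma_i$. Let $\phi$, $\Phi$ and $z_q$ be the standard normal density, distribution function and $q$-quantile. Fix $\alpha\in(0,1)$ and put $\bar\Phi=1-\Phi$ and $z=z_{1-\alpha/2}$. The inverse-variance FE CI is $\hat\theta_{\rm FE}\pm z\sigma_{\rm FE}$, where $\sigma_{\rm FE}^{-2}=\sum_i\sigma_i^{-2}$. We write

$$a_i=\sigma_{\rm FE}/\sigma_i,\qquad Q=\sum_i(\hat\theta_i-\hat\theta_{\rm FE})^2/\sigma_i^2 ,$$

so that $\sum_i a_i^2=1$. For two studies with $r=\sigma_1/\sigma_2$,

$$a_1=\frac1{\sqrt{1+r^2}},\qquad a_2=\frac r{\sqrt{1+r^2}},\qquad Q=\frac{(\hat\theta_1-\hat\theta_2)^2}{\sigma_1^2+\sigma_2^2}.$$

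### 2.1 Edgington's method

Take positive weights $w_i$ that sum to one. They may depend on the standard errors, and the unweighted method has $w_i=1/k$. The weighted sum of one-sided *p*-values is

$$F(\mu)=\sum_i w_i\Phi\{(\mu-\hat\theta_i)/\sigma_i\}.$$

Let $c<1/2$ be the $\alpha/2$-quantile of $\sum_iw_iV_i$ for independent standard uniform $V_i$. Edgington's CI is $[F^{-1}(c),F^{-1}(1-c)]$. For two studies with $w_1\le w_2$, we have $c=\sqrt{w_1w_2\alpha}$ if $\alpha\le w_1/w_2$, and $c=(w_1+w_2\alpha)/2$ otherwise [4].

Throughout, "narrower" and "wider" are strict comparisons of this CI with the FE CI. The results are expressed through

$$A(m,x)=\frac{\bar\Phi(m-x)+\bar\Phi(m+x)}2,\qquad B(m,x)=\frac{\bar\Phi(m-x)-\bar\Phi(m+x)}2,$$

and the quantity

$$\Delta=c-\sum_iw_i\bar\Phi(za_i),$$

which does not involve the estimates.

### 2.2 Comparing Edgington's method to fixed-effect meta-analysis

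**Theorem 1.** *Let $k=2$ and fix any $\alpha$, weights and $r$. The ratio of Edgington's CI width to the FE CI width is a continuous, strictly increasing function of $Q$. If $\Delta>0$, the equations*

$$w_1A(za_1,s)+w_2A(za_2,t)=c,\qquad w_1B(za_1,s)=w_2B(za_2,t) \tag{1}$$

*have exactly one solution with $s,t>0$. Put $Q^*=(a_2s+a_1t)^2$ in this case, and $Q^*=0$ if $\Delta\le0$. Then Edgington's CI is*

- *narrower if and only if $Q<Q^*$,*
- *wider if and only if $Q>Q^*$ or $\Delta<0$.*

The existence of a finite threshold is not automatic. If one weight is smaller than $c$, Edgington's CI has bounded width as $Q\to\infty$.

For the unweighted method we can describe how the threshold depends on $r$.

**Theorem 2.** *Let $k=2$, $w_1=w_2$ and $\alpha\in(0,1)$. The equation*

$$\bar\Phi\Big(\frac z{\sqrt{1+r^2}}\Big)+\bar\Phi\Big(\frac{zr}{\sqrt{1+r^2}}\Big)=\sqrt\alpha \tag{2}$$

*has exactly one root $r^*>1$. The threshold $Q^*(r)=Q^*(1/r)$ is positive and strictly decreasing on $[1,r^*)$. Its maximum $Q^*(1)$ is the unique root of*

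$$\bar\Phi\Big(\frac{z-\sqrt Q}{\sqrt2}\Big)+\bar\Phi\Big(\frac{z+\sqrt Q}{\sqrt2}\Big)=\sqrt\alpha. \tag{3}$$

*Edgington's CI is wider for every $r$ if and only if $Q>Q^*(1)$. It is wider for every $Q$ if and only if $\max\{r,1/r\}>r^*$.*

### 2.3 Weighted Edgington's method

The bound $Q^*(1)$ fails for unequal weights, as does the bound $0.78$ of [6] (see Section 3.2). There is nevertheless a bound that holds for all weights.

**Theorem 3.** *Let $k=2$, with arbitrary weights and standard errors.*

*(a) For every $\alpha\in(0,1)$, Edgington's CI is wider if $Q\ge2\log2\approx1.386$. This statement is false for any smaller constant.*

*(b) For $\alpha\le0.1$, Edgington's CI is wider if $Q\ge1$.*

With two studies, the DerSimonian-Laird heterogeneity estimate is positive exactly when $Q>1$. By part (b), no weighting can then make a 90%, 95% or 99% CI as narrow as the FE CI.

### 2.4 More than two studies

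For $k>2$, the statistic $Q$ no longer determines the configuration of the estimates, but it still controls the width.

**Theorem 4.** *(a) For any $k$, $\alpha$, weights and standard errors, Edgington's CI is narrower for some estimates if and only if $\Delta>0$. It is wider for all estimates if and only if $\Delta<0$.*

*(b) Suppose that the weights are equal, the standard errors are equal, and $k\ge2z^2/3$. Put $m=z/\sqrt k$. Edgington's CI is narrower if*

$$A\big(m,\sqrt{Q/k}\big)<c, \tag{4}$$

*and wider if*

$$(k-1)\bar\Phi(m)+A\big(m,\sqrt Q\big)>kc. \tag{5}$$

*For even $k$, every value of $Q$ that violates (4) is attained by estimates whose CI is not narrower. For fixed $\alpha$ and $k\to\infty$, condition (4) becomes $Q<\{\log(6/\pi)+o(1)\}k$.*

For 95% CIs, part (b) covers every $k\ge3$.

## 3 Application to 95% confidence intervals

### 3.1 Unweighted method

For $\alpha=0.05$, equations (2) and (3) give $r^*\approx1.919$ and $Q^*(1)\approx0.561$. Table 1 compares the exact threshold with the earlier conditions.

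**Table 1.** Bounds on $Q$ for the unweighted two-study method. A dash means that the condition never holds.

| $\max\{r,1/r\}$ | 1.0 | 1.2 | 1.4 | 1.6 | 1.8 |
|---|---|---|---|---|---|
| Narrower below, by [6] | 0.06 | 0.05 | – | – | – |
| **Exact threshold $Q^*$** | **0.56** | **0.50** | **0.36** | **0.20** | **0.07** |
| Wider above, by [6] | 0.78 | 0.74 | 0.63 | 0.51 | 0.40 |

Pawel et al. [6] observed that all narrower CIs in the IQWiG data had $Q<0.6$ and $1/2<r<2$. Theorem 2 shows that this holds for any data. Under homogeneity with equal standard errors, Edgington's CI is narrower with probability $\Pr(\chi_1^2<0.561)\approx0.55$, whereas the earlier condition guarantees $0.19$.

### 3.2 Inverse-variance weights

Take $\hat\theta_1=3.67$, $\hat\theta_2=0$, $\sigma_1=4$, $\sigma_2=1$ and $w_i\propto\sigma_i^{-2}$, so that $Q\approx0.792$. Edgington's CI runs from $-1.6434$ to $2.1584$. Its width of $3.802$ is below the FE width of $3.803$. The optimal constant in Theorem 3(b) for $\alpha=0.05$ therefore lies between $0.79$ and $1$.

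### 3.3 More than two studies

For three equally precise studies, Theorem 4 gives a narrower CI if $Q<1.29$ and a wider CI if $Q>1.51$. For four studies, the bounds are $2.03$ and $3.02$.

For seven studies, even an arbitrarily large $Q$ does not force a wider CI. The Irwin-Hall distribution function at $2$ equals $121/5040<0.025$, so $7c>2$. Take unit standard errors and six estimates equal to zero. Once the seventh estimate is large enough, Edgington's CI lies within $[z_{1/3},z_{5/6}]$. Its width is then below $1.40$, while the FE width is $1.48$.

## 4 Discussion

For two studies, a single threshold on $Q$ decides whether Edgington's method or FE meta-analysis gives the narrower CI. Weighting moves this threshold, but never beyond $2\log2$, and at the usual levels never beyond $1$.

Some questions remain. We do not claim that the constant in Theorem 3(b) or condition (5) is optimal, and Theorem 4(b) requires equal standard errors. All results concern normal *p*-values and the inverse-variance FE CI, so they do not cover the Mantel-Haenszel CI. They also compare widths only, and coverage under heterogeneity needs separate study.

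## Appendix A Exact conditions for narrower/wider CIs

### A.1 Balancing the two tails

The function $A$ is even in $x$ and $B$ is odd. Their partial derivatives are

$$A_x=-B_m=\phi(m)e^{-x^2/2}\sinh(mx),\qquad B_x=-A_m=\phi(m)e^{-x^2/2}\cosh(mx). \tag{6}$$

For $m>0$, both functions are therefore strictly increasing in $x\ge0$. For $A$, this is the simplest case of Anderson's inequality [7]. Integrating (6) in $m$ gives

$$A=e^{-x^2/2}\int_m^\infty\phi(y)\cosh(xy)\,dy,\qquad B=e^{-x^2/2}\int_m^\infty\phi(y)\sinh(xy)\,dy. \tag{7}$$

Write the width of Edgington's CI as $2R_E\sigma_{\rm FE}$. We must compare $R_E$ with $z$.

**Lemma 1.** *Let $R>0$ and $m_i=Ra_i$. There is a unique $\mu$ for which $x_i=(\hat\theta_i-\mu)/\sigma_i$ satisfies $\sum_iw_iB(m_i,x_i)=0$. Put $T(R)=\sum_iw_iA(m_i,x_i)$. Then $R_E-R$ has the sign of $T(R)-c$.*

*Proof.* The sum $\sum_iw_iB(m_i,x_i)$ decreases strictly and continuously in $\mu$ from $1/2$ to $-1/2$. At its zero,

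$$F(\mu-R\sigma_{\rm FE})=1-F(\mu+R\sigma_{\rm FE})=T(R).$$

If $T(R)<c$, both limits of Edgington's CI lie strictly between $\mu\pm R\sigma_{\rm FE}$. If $T(R)=c$, they equal these points. If $T(R)>c$, the CI contains both points in its interior. ∎

### A.2 Proof of Theorem 1

Let $k=2$. If $Q=0$, then $x_1=x_2=0$. Otherwise $x_1$ and $x_2$ have opposite signs, and $s=|x_1|$ and $t=|x_2|$ satisfy

$$w_1B(m_1,s)=w_2B(m_2,t),\qquad a_2s+a_1t=\sqrt Q. \tag{8}$$

By the first equation, $s$ and $t$ increase together. For fixed $R$, they are thus determined by $Q$ and strictly increasing in $Q$. The same holds for $T(R)$, so Lemma 1 shows that $R_E$ is a strictly increasing function of $Q$. The CI limits are continuous in the estimates because $F'>0$.

At $Q=0$ we have $T(z)-c=-\Delta$. This settles the case $\Delta\le0$.

If $\Delta>0$, then $R_E<z$ at $Q=0$. Appendix B.3 shows that $R_E>z$ for $Q\ge2\log2$, and it uses from this proof only (8), monotonicity and continuity. Hence $R_E=z$ at exactly one $Q>0$. By Lemma 1 and (8), such values of $Q$ correspond one-to-one to the positive solutions of (1). ∎

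### A.3 Proof of Theorem 2

Here $c=\sqrt\alpha/2$, and by symmetry we may take $r\ge1$. Define the smooth even function $h>0$ by $A(h(u),u)=c$. By (6), $h'(u)=\tanh\{u\,h(u)\}$. Thus $h$ increases on $[0,\infty)$, and $h'$ is odd, strictly increasing and of modulus less than one. Put

$$\bar u=z(a_2-a_1)/2,\qquad \bar h=z(a_1+a_2)/2.$$

Then $0\le\bar u<\bar h$. With dots denoting derivatives in $r$, we have $\dot{\bar u}>0$ and $\dot{\bar h}\le0$.

*The root $r^*$.* By (6), $\Delta=c-A(\bar h,\bar u)$ decreases strictly in $r$. Its limit as $r\to\infty$ is $-(1-\sqrt\alpha)^2/4<0$. For independent standard normal $Y_1,Y_2$,

$$\bar\Phi(z)=\Pr\{\bar\Phi(Y_1)+\bar\Phi(Y_2)\le2c\}=\Pr\Big\{\frac{Y_1+Y_2}2\ge h\Big(\frac{Y_2-Y_1}2\Big)\Big\}<\bar\Phi\{\sqrt2\,h(0)\}.$$

Hence $\bar\Phi(z/\sqrt2)<\bar\Phi\{h(0)\}=c$, which says that $\Delta>0$ at $r=1$. So $\Delta$ has a unique zero $r^*>1$, given by (2).

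*Monotonicity.* Let $1\le r<r^*$, let $(s,t)$ solve (1), and put $\delta=(s+t)/2$ and $\eta=(t-s)/2$. Equations (1) say that the points $(za_1\mp s,\ za_2\pm t)$ lie on the curve $\bar\Phi(y_1)+\bar\Phi(y_2)=2c$. Equivalently,

$$h(\bar u\pm\delta)=\bar h\pm\eta .$$

In particular $\eta\ge0$. Put $g_\pm=\{h'(\bar u+\delta)\pm h'(\bar u-\delta)\}/2$, so that $0\le g_+<1$ and $g_->0$. The implicit function theorem gives

$$\dot{\bar h}=g_+\dot{\bar u}+g_-\dot\delta,\qquad \dot\eta=g_-\dot{\bar u}+g_+\dot\delta .$$

The first equation implies $\dot\delta\le0$, strictly for $r>1$. Since $z\sqrt{Q^*}/2=\bar h\delta-\bar u\eta$, we obtain for $r>1$

$$\frac z2\,\frac{d\sqrt{Q^*}}{dr}=\delta\dot{\bar h}+(\bar h-g_+\bar u)\dot\delta-(\eta+g_-\bar u)\dot{\bar u}<0 .$$

At $r=1$, equations (1) give $s=t=\sqrt{Q^*/2}$ and reduce to (3). The remaining statements follow from Theorem 1. ∎

## Appendix B Conditions for arbitrary weights

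Let $k=2$ and $Q>0$, and apply Lemma 1 with $R=R_E$. Label the studies so that $t\le s$ in (8). No ordering of the weights is assumed. Put

$$G=\Phi-\tfrac12,\qquad C=\tfrac12-A,\qquad N_\kappa=2(A+\kappa B)\quad(0\le\kappa<1).$$

Subscripts 1 and 2 on $A$, $B$ and $C$ denote evaluation at $(m_1,s)$ and $(m_2,t)$. Edgington's CI is wider exactly when

$$\alpha/2>\bar\Phi(R),\qquad\text{where } R^2=m_1^2+m_2^2. \tag{9}$$

The identity $e^{m^2/2}\bar\Phi(m+x)=\int_x^\infty\phi(y)e^{-my}dy$ shows that

$$\tilde N_\kappa(m,x)=e^{m^2/2}N_\kappa(m,x)$$

is log-convex in $m$. We bound it with the following *three-point bound*: if $f$ is convex and $f(y)\le f(y\pm\varepsilon)$, then $f\ge2f(y)-\max f(y\pm\varepsilon)$ everywhere. The only numerical inputs below are values of $\Phi$ and of elementary functions at stated points.

### B.1 Lower bounds on the level

**Lemma 2.** *For $0\le\kappa<1$,*

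$$\alpha/2\ge\min\{1,N_\kappa(m_1,s)\}\,(A_2-\kappa B_2). \tag{10}$$

*Moreover,*

$$\alpha/2\ge2A_1A_2\qquad\text{and}\qquad\alpha/2\ge\tfrac12-C_2-(B_2/B_1)C_1. \tag{11}$$

*Proof.* We have $w_1A_1+w_2A_2=c$ and $w_1/w_2=B_2/B_1$. So $\alpha/2$ is the area of the part of the unit square below the line

$$g(p)=A_2+(B_2/B_1)(A_1-p).$$

By (7), $B(m,s)/A(m,s)$ is the mean of $\tanh(sy)$ over $y>m$ with weight $\phi(y)\cosh(sy)$. It therefore increases in $m$, which gives $B_1/A_1\ge2G(s)$. Also $B_2\le G(t)\le G(s)$ and $A_2\le1/2$. Thus $g(0)\le1$, and for $0\le\ell\le1$,

$$\alpha/2=\int_0^1\max\{g(p),0\}\,dp\ge\ell\,g(\ell/2).$$

Since $g$ decreases and $g(A_1+\kappa B_1)=A_2-\kappa B_2$, the choice $\ell=\min\{1,N_\kappa(m_1,s)\}$ gives (10). The two bounds in (11) are the cases $\kappa=0$ and $\ell=1$. ∎

The quantity $2A_1A_2$ is the known halfspace depth of the point $(A_1,A_2)$ in the unit square [8].

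### B.2 One large deviation from the CI midpoint

**Lemma 3.** *Inequality (9) holds (a) if $s\ge1$, and (b) if $s\ge0.92$ and $R\ge z_{0.95}$.*

*Proof.* We use the following constants.

| | Case (a) | Case (b) |
|---|---|---|
| $s_0,\ m_0,\ \kappa_0$ | 1, 0.4, 0.31 | 0.92, 0.5, 0.45 |
| $\xi_0=\operatorname{artanh}\kappa_0$ | 0.3205 | 0.4847 |
| $N_{\kappa_0}(m_0,s_0)$ | 1.006 | 1.004 |
| Three points $m$ | 0.5, 0.6, 0.7 | 0.65, 0.70, 0.75 |
| $\tilde N_{\kappa_0}(m,s_0)$ at these points | 1.0787, 1.0732, 1.0735 | 1.1257, 1.1245, 1.1247 |
| Resulting lower bound on $\tilde N_{\kappa_0}(\cdot,s_0)$ | 1.067 | 1.123 |
| $(1-\kappa_0^2)^{-1/2}$ | 1.0518 | 1.1198 |

Put

$$\kappa=\kappa_0\min\{1,m_1/m_0\},\quad \xi=\operatorname{artanh}\kappa,\quad \ell=\min\{1,N_\kappa(m_1,s_0)\},\quad K=\ell\sqrt{1-\kappa^2}\,e^{m_1^2/2}.$$

Convexity of artanh gives $\xi\le\xi_0\min\{1,m_1/m_0\}<m_1$.

*Step 1: $\ell=1$ if $m_1\le m_0$.* Let $b=\kappa_0/m_0$ and

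$$f(m)=\{N_{bm}(m,s_0)-1\}/2=bmB(m,s_0)-C(m,s_0).$$

By (6), $f''(m)$ has the sign of

$$(1-bs_0)\,m\cosh(ms_0)-(2b+s_0-bm^2)\sinh(ms_0).$$

On $(0,m_0]$, the first term is below $0.3m$ and the subtracted term exceeds $1.8m$. So $f$ is concave there. As $f(0)=0$ and $f(m_0)>0$, we get $f\ge0$ on $[0,m_0]$.

*Step 2: $K>1$.* If $\ell=1$, then $K=e^{m_1^2/2}/\cosh\xi>1$. Otherwise $\kappa=\kappa_0$ by Step 1, and $K=\tilde N_{\kappa_0}(m_1,s_0)\sqrt{1-\kappa_0^2}>1$ by the table.

*Step 3: eliminating $t$.* For $x>0$, (6) shows that $A(x,t)-\kappa B(x,t)$ is minimized at $t=\xi/x$. The minimum $E(x)$ satisfies

$$E(0+)=\frac{1-\kappa}2,\qquad E(\infty)=0,\qquad E'(x)=-\sqrt{1-\kappa^2}\,\phi(x)\,e^{-\xi^2/(2x^2)}.$$

Since $N_\kappa$ increases in its second argument, (10) gives $\alpha/2\ge\ell E(m_2)$. It suffices to prove $D(m_2)>0$, where

$$D(x)=\ell E(x)-\bar\Phi\Big(\sqrt{m_1^2+x^2}\Big).$$

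The derivative $D'(x)$ has the sign of $1-J(x^{-2})$, with $J(y)=K^2e^{-\xi^2y}(1+m_1^2y)$. The function $J$ is log-concave, with $J(0)>1$ and $J(\infty)=0$. So $D$ first increases strictly and then decreases strictly to zero. Consequently $D(m_2)>0$ under either of these conditions:

- (i) $D(0+)\ge0$, that is, $\ell(1-\kappa)\ge2\bar\Phi(m_1)$.
- (ii) $m_2^2\ge2$ and $J(1/2)\ge1$.

*Step 4: checking the conditions.* By (7), $N_{\kappa_0}(m,s_0)/\bar\Phi(m)$ is the mean of an increasing function over the normal tail $y>m$. It increases in $m$, as does $1/\bar\Phi(m)$. So if (i) holds at some $m_1\ge m_0$, it holds at all larger $m_1$.

In case (a) with $m_1\le0.4$, condition (i) reads $\kappa\le2G(m_1)$. It follows from concavity of $G$ and $2G(0.4)=0.3108>0.31$. Hence (i) holds for all $m_1$.

In case (b), condition (i) holds at $m_1=0.8$, where its two sides are $0.450$ and $0.424$. It thus holds for $m_1\ge0.8$. For $m_1<0.8$, we have $m_2^2>2.7-0.64>2$. Moreover $\xi_0^2/2<0.1176<\log(9/8)$, so concavity of the logarithm gives

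$$\xi^2/2\le\min\{1,4m_1^2\}\log(9/8)\le\log(1+m_1^2/2).$$

Together with $K>1$, this proves (ii). ∎

### B.3 Proof of Theorem 3(a)

Let $Q\ge2\log2$. By (8) and the Cauchy-Schwarz inequality, $s^2+t^2\ge Q$. Now move the two estimates toward each other. The deviations $s$ and $t$, which are measured from the CI midpoint, vary continuously and tend to zero, while $R_E$ decreases. It therefore suffices to prove (9) when $s^2+t^2=2\log2$. By Lemma 3(a), we may assume $t\le s<1$. Put

$$\delta=(s^2-t^2)/2\in[0,0.31],\qquad u=e^{-s^2/2},\qquad v=e^{-t^2/2},\qquad \phi_0=\phi(0).$$

Then $u^2=e^{-\delta}/2$, $v^2=e^\delta/2$ and $uv=1/2$. Holding $s,t,a_1,a_2$ fixed, we show for every $R>0$ that one of the two bounds in (11) exceeds $\bar\Phi(R)$. Define

$$\Psi(R)=2A(Ra_1,s)A(Ra_2,t)-\bar\Phi(R).$$

From (6), $\cosh y\le e^{y^2/2}$ and $e^{-y^2/2}\ge1-y^2/2$, we have

$$C_1\le\phi_0Rua_1,\qquad C_2\le\phi_0Rva_2,\qquad G(R)\ge\phi_0R(1-R^2/6). \tag{12}$$

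*Case 1: $R\le0.2$ and $\delta\le1.8R$.* By (12), $\Psi(R)>0$ if

$$ua_1+va_2<1-R^2/6+\phi_0Ra_1a_2 .$$

Since $y\le(1+y^2)/2$, it suffices that

$$u^2a_1^2+v^2a_2^2+(1-2\phi_0R)a_1a_2<M,\qquad M=1-R^2/3.$$

As $M>u^2$, this holds for all unit vectors $(a_1,a_2)$ if $(M-u^2)(M-v^2)>(1-2\phi_0R)^2/4$. That inequality is equivalent to

$$M(\cosh\delta-M)<\phi_0R-\phi_0^2R^2 .$$

The left side is at most $\cosh\delta-1+R^2/3$, and

$$\cosh\delta-1\le0.16\,\delta<0.3R\le\phi_0R-(\phi_0^2+1/3)R^2 .$$

Hence $\Psi(R)>0$.

*Case 2: $R>0.2$.* Since $\delta<0.36$, Case 1 gives $\Psi(0.2)>0$. By (6), $\Psi'(R)=\phi(R)\{1-H(R)\}$, where

$$H(R)=ua_1\cosh(sRa_1)\,\tilde N_0(Ra_2,t)+va_2\cosh(tRa_2)\,\tilde N_0(Ra_1,s).$$

Each summand is a product of log-convex functions, so $H$ is convex. Also $\Psi(0)=\Psi(\infty)=0$.

Suppose that $\Psi(R)\le0$. The mean value theorem gives $R_1<0.2<R_2<R$ with $H(R_1)<1<H(R_2)$. By convexity, $H>1$ on $[R_2,\infty)$, so $\Psi$ decreases strictly to zero on this interval. Then $\Psi(R)>0$, a contradiction.

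*Case 3: $\delta>1.8R$.* Here $R^2<\delta/10$. By (6), $B_2\le G(t)$ and $B_1\ge e^{-R^2/2}G(s)$. The function $\phi(y)/\{yG(y)\}$ is decreasing and exceeds $0.7$ at $y=1$. Therefore

$$\log\frac{G(s)}{G(t)}=\int_t^s\frac{\phi(y)}{G(y)}\,dy\ge0.7\,\delta,$$

and so $B_2/B_1\le e^{-\delta/2}$. By (12) and the Cauchy-Schwarz inequality,

$$C_2+(B_2/B_1)C_1\le\phi_0R\sqrt{(e^\delta+e^{-2\delta})/2}.$$

The function under the root is convex, equals $1$ at $\delta=0$, and is below $0.951$ at $\delta=0.31$. It is thus at most $1-0.15\delta<1-R^2/3<(1-R^2/6)^2$. By (12), the second bound in (11) exceeds $\bar\Phi(R)$.

*Optimality.* Take equal weights, equal standard errors and $Q<2\log2$. By Lemma 1, the CI is narrower exactly when $\Psi(z)<0$, where now $s=t=\sqrt{Q/2}$ and $a_1=a_2=1/\sqrt2$. We have $\Psi(0)=0$ and $\Psi'(0)=\phi_0(1-\sqrt2e^{-Q/4})<0$. So the CI is narrower for all $\alpha$ sufficiently close to one. ∎

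### B.4 Proof of Theorem 3(b)

Suppose that $\alpha\le0.1$ and $Q^*\ge1$. At $Q=Q^*$ we have $R=z\ge z_{0.95}$ and $\alpha/2=\bar\Phi(R)$. Lemma 3(b) forces $t\le s<0.92$, while $s^2+t^2\ge Q^*\ge1$. Rescaling $(s,t)$ to the unit circle can only decrease $A_1A_2$. We therefore contradict (11) if we show

$$2A(m_1,s)A(m_2,t)>\bar\Phi(R)\qquad\text{whenever } s^2+t^2=1,\ \ 0\le s,t\le0.92,\ \ R\ge z_{0.95}. \tag{13}$$

The function $A(m,x)$ is log-concave in $x^2$. This is a known property of the Marcum $Q$-function [9], and it also follows directly from (6) and (7). Indeed,

$$\frac{xA}{A_x}=\frac{x\coth(mx)}{\phi(m)}\int_m^\infty\phi(y)\frac{\cosh(xy)}{\cosh(xm)}\,dy$$

increases in $x$. The left side of (13) is thus log-concave in $s^2$, and only the two endpoints need checking. By symmetry, take $s=0.92$ and $t^2=0.1536$.

Let $\lambda=\phi/\bar\Phi$ be the normal hazard rate, which is increasing. Put $\lambda_2=\lambda(m_2)$ and $\lambda_0=\lambda(z_{0.95})=2.0627\ldots$, so that $0.808<t\lambda_0<1$. Jensen's inequality in (7) gives $A_2\ge e^{-t^2/2}\bar\Phi(m_2)\cosh(t\lambda_2)$. Hence

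$$\frac{2A_1A_2}{\bar\Phi(R)}\ge\tilde N_0(m_1,0.92)\,e^{-t^2/2}\,\frac{\lambda(R)\cosh(t\lambda_2)}{\lambda_2}.$$

The last fraction is at least $\cosh(t\lambda_0)$. If $\lambda_2\ge\lambda_0$, this follows from $\lambda(R)\ge\lambda_2$. Otherwise it follows from $\lambda(R)\ge\lambda_0$ and the fact that $\cosh(y)/y$ decreases on $(0,1]$.

At $m=0.8,\ 0.85,\ 0.9$, the values of $\tilde N_0(m,0.92)$ are $0.81316,\ 0.81266,\ 0.81316$. The three-point bound gives $\tilde N_0(m_1,0.92)>0.812$. The ratio therefore exceeds $0.812\times0.926\times1.344>1.01$. This proves (13), so $Q^*<1$. ∎

## Appendix C More than two studies

We prove Theorem 4 by applying Lemma 1 with $R=z$. Part (a) follows because $T(z)\ge\sum_iw_iA(za_i,0)=c-\Delta$, with equality when all estimates coincide.

For part (b), we have $m^2\le3/2$. Abbreviate $A(x)=A(m,x)$ and $B(x)=B(m,x)$. The $x_i$ of Lemma 1 satisfy

$$\sum_iB(x_i)=0,\qquad Q=\sum_i(x_i-\bar x)^2,\qquad T(z)=\frac1k\sum_iA(x_i).$$

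### C.1 Monotonicity properties

We need three facts for $x>0$.

1. *The ratio $A'(x)/B(x)$ decreases.* It is the $B'$-weighted mean over $[0,x]$ of the decreasing function $A''(y)/B'(y)=m-y\tanh(my)$.

2. *Both $A'(x)/x$ and $A'(x)B(x)/x^2$ decrease.* Since $\coth y-1/y\le y/3$, the logarithmic derivative of $e^{x^2/4}A'(x)/x$ is at most $(m^2/3-1/2)x\le0$. Furthermore,
$$e^{-x^2/4}B(x)/x=\phi(m)\int_0^1e^{-x^2/4-x^2y^2/2}\cosh(mxy)\,dy,$$
and the integrand has logarithmic derivative in $x$ at most $\{(m^2-1)y^2-1/2\}x\le0$.

3. *The ratio $B(x)/x$ is unimodal, with limit $\phi(m)$ at zero.* The function $(\log B')'(x)=m\tanh(mx)-x$ is concave and vanishes at zero. So $B''$ changes sign at most once, from positive to negative. The same holds for $xB'-B$, which starts at zero and has derivative $xB''$.

### C.2 Condition for a narrower CI

Let $t=\sqrt{Q/k}$. We show that $T(z)\le A(t)$. This is clear if $Q=0$. Otherwise put

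$$\nu=\frac t{B(t)},\qquad \gamma=\frac{A'(t)}{2t},\qquad P(x)=x^2-\{x-\nu B(x)\}^2 .$$

Since $\sum_iB(x_i)=0$,

$$0\le\sum_i\{x_i-\bar x-\nu B(x_i)\}^2=kt^2-\sum_iP(x_i).$$

It therefore suffices to prove, for all $x$,

$$\gamma\{P(x)-t^2\}-\{A(x)-A(t)\}\ge0. \tag{14}$$

The left side is even and vanishes at $x=t$. For $x>0$, its derivative is $2\gamma xS$, where

$$S=1-\eta-(1-\beta)\omega,\qquad \eta=\frac{A'(x)}{2\gamma x},\qquad\beta=\frac{\nu B(x)}x,\qquad\omega=1-\nu B'(x)<1 .$$

We must show that $S\ge0$ for $x>t$ and $S\le0$ for $x<t$. At $x=t$ we have $\eta=\beta=1$. Facts 1 and 2 then give $\eta\le\min\{\beta,1/\beta\}$ for $x>t$, and $\eta\ge\max\{\beta,1/\beta\}$ for $x<t$.

Suppose first that $(x-t)(\beta-1)\le0$. Replacing $\eta$ by $\beta$ bounds $S$ in the required direction by $(1-\beta)(1-\omega)$, which has the required sign.

Suppose next that $(x-t)(\beta-1)>0$. Then $B(y)/y$ is larger at $y=\max\{x,t\}$ than at $y=\min\{x,t\}$. By Fact 3, both values are at least $\phi(m)$, so $\nu\le1/\phi(m)$. For all $y\ge0$,

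$$\nu B'(y)\le\frac{\phi(0)+\phi(m)}{2\phi(m)}\le\frac{1+e^{3/4}}2<1.6 .$$

Thus $\beta<1.6$ and $\omega>-0.6$, so $1/\beta+\omega>0$. Replacing $\eta$ by $1/\beta$ bounds $S$ in the required direction by $(\beta-1)(1/\beta+\omega)$, which again has the required sign. This proves (14), so (4) implies a narrower CI.

For even $k$, the configuration with half of the $x_i$ equal to $t$ and half equal to $-t$ has $T(z)=A(t)$. This proves optimality.

For fixed $t$ and $k\to\infty$, (6) and the central limit theorem give

$$\sqrt k\,\{\tfrac12-A(z/\sqrt k,t)\}\to z\phi(t),\qquad \sqrt k\,(\tfrac12-c)\to z/\sqrt{12}.$$

Since $A$ is monotone in $t$, the boundary value of $t^2=Q/k$ in (4) tends to the solution of $\phi(t)=1/\sqrt{12}$, which is $t^2=\log(6/\pi)$.

### C.3 Condition for a wider CI

By Fact 2, the increasing function $q\mapsto A(\sqrt q)-A(0)$ is concave and hence subadditive. As $\sum_ix_i^2\ge Q$, we obtain

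$$kT(z)\ge(k-1)A(0)+A(\sqrt Q).$$

Since $A(0)=\bar\Phi(m)$, condition (5) gives $T(z)>c$, and the CI is wider by Lemma 1. ∎
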